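# Robust Multiplicative Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study posterior distributions for incorrect models when the error is measured by total variation, the Wasserstein distance, or any other integral probability metric. The model selected by Bayes' rule can then be worse than the best one by an arbitrary factor. We show that for every family of $M$ models the likelihood can be replaced so that the posterior keeps its product form and, whatever the true distribution, ranks the models correctly up to a factor $1+6\log M$. The logarithm is necessary for total variation. A factor independent of the family is possible exactly to the extent that the metric is approximated by a kernel discrepancy. For conditional distributions in total variation the best factor is exactly $2M-1$, and unlabeled samples reduce it to order $\log M$.

## 1 Introduction

When a model family does not contain the true distribution, inference can at best find a member that is close to it, in a sense set by the application. Puolamäki, Salojärvi, Savia and Kaski [1, 2] proposed deriving the posterior from this cost. They asked for a posterior that multiplies the prior by one factor per observation and that, for large data sets, ranks the models as the cost does. For the conditional Kullback-Leibler divergence they obtained the supervised posterior of [3]. They left open the general problem of inference with incorrect models, as well as the role of unlabeled data. The product form has since become the basis of general Bayesian updating [4], because it makes updating in stages agree with updating at once.

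For decisions with bounded losses the natural cost is the total variation distance. It is not an expected loss, so there is no obvious factor to multiply by. The minimum distance estimate comes within a factor 3 of the best model [5, 6], and there are robust posterior-like distributions based on density estimates [7] or pairwise tests [8, 9], but none of these is multiplicative. The kernel posterior of [10] is multiplicative, but it controls a kernel discrepancy. The best general total variation guarantee that we know for a sum of scores is that of the smoothed likelihood of Gopi et al. [11]. If the best of $M$ models has error $\varepsilon$, it finds a model with error $O(\sqrt{\varepsilon\log M})$, and the ratio of this bound to $\varepsilon$ is unbounded. Some loss is to be expected, since the contamination bias of locally linear estimates grows with the dimension [12].

We determine what the product form costs. For every integral probability metric and every family of $M$ models, we obtain a multiplicative posterior whose limiting error is at most $(1+6\log M)\varepsilon$. No assumption is made on the models or on the true distribution. For total variation we compute the posterior by a convex program of polynomial size, give a finite-sample bound, and show that no multiplicative posterior improves on the order $\log M$. We also characterize the metrics that allow a factor independent of the family. Since the mode of a multiplicative posterior is an M-estimate, these are also results on M-estimation.

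For discriminative modeling in total variation, the results answer the question on unlabeled data. Without such data the best factor is $2M-1$. With them it is of order $\log M$, although nothing is assumed about how the covariate distribution relates to the labels.

The main tool comes from another line of research. Schild, Rao and Srivastava [13] showed that electrical currents in an undirected graph are localized on average. Gurel-Gurevich, Nachmias and Sachdeva [14] obtained the optimal logarithmic bound, and the argument by heat flow and entropy used in Appendix A.1 is adapted from that work. Localization has been used before to construct oblivious routings [15]. We need a version for balanced directed graphs with values in a normed space, and show that it is dual to the existence of the posterior.

## 2 Theory

### 2.1 The Most Likely Model Need not be Near

As in [1], the set $X$ of possible data points is finite. Section 3.1 removes this restriction from the main result. Let $\Theta$ be the set of all distributions on $X$, with $\theta\in\Theta$ identified with the vector of probabilities $p(x|\theta)$. The data $D$ are drawn independently from an arbitrary $\tilde\theta\in\Theta$. The model family is $\overline\Theta=\{\theta_1,\dots,\theta_M\}$, where $M\ge2$. Logarithms are natural.

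A *norm cost* has the form $K(\tilde\theta,\theta)=\|\tilde\theta-\theta\|$, for a norm on the space $V$ of vectors in $\mathbb R^X$ with zero sum. By duality these are the integral probability metrics,

$$K(\tilde\theta,\theta)=\sup_{f\in\mathcal F}\big|\mathrm E_{\tilde\theta}f-\mathrm E_\theta f\big| . \tag{1}$$

Thus $\mathcal F$ lists the quantities that we want to approximate. All functions with values in $[0,1]$ give total variation, Lipschitz functions give the Wasserstein distance, and indicators of half-lines give the Kolmogorov distance. The Euclidean norms on $V$ are the *kernel discrepancies*, $|v|^2=\sum_{x,x'}k(x,x')v(x)v(x')$. We abbreviate $K_i=K(\tilde\theta,\theta_i)$.

The likelihood can fail for total variation with only two models. Let a coin land heads with a small probability $\varepsilon$. Let $\theta_1$ give heads a probability $\zeta<2^{-1/\varepsilon}$, and let $\theta_2$ be fair. The expected log-likelihood of $\theta_1$ is at most $\varepsilon\log\zeta<-\log2$. Every positive power of the likelihood therefore selects $\theta_2$, although $K_2=1/2-\varepsilon$ and $K_1\le\varepsilon$.

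### 2.2 Approximate Ordering

Fix $C\ge1$. We ask the following of a posterior $g(\theta|D)$.

1. With no data it equals a given prior $p(\theta)$, positive on $\overline\Theta$.
2. It has the product form $g(\theta|D)\propto p(\theta)\prod_{x\in D}h(x,\theta)$, with $h>0$.
3. It orders the models up to the factor $C$. That is, for all $\tilde\theta$, $i$ and $j$,
$$K_j>C\,K_i\quad\Longrightarrow\quad \frac{g(\theta_j|D)}{g(\theta_i|D)}\to0\quad\text{almost surely as }|D|\to\infty .$$

For $C=1$ these are the axioms of [1] for a finite family, without the clause on ties. The function $h$ may depend on the cost and on the whole family. Allowing zeros in $h$ would not help, since an arbitrarily small contamination would then eliminate a correct model.

We call $u_i(x)=\log h(x,\theta_i)$ the *score* of model $i$, and write $U_i(\tilde\theta)=\mathrm E_{\tilde\theta}u_i$. The log posterior odds form a random walk, so the conclusion of axiom 3 is equivalent to $U_i(\tilde\theta)>U_j(\tilde\theta)$. Every affine function on $\Theta$ is an expected score. Choosing a posterior thus amounts to choosing $M$ affine functions.

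Our lower bounds hold under a weaker demand than axiom 3. A posterior satisfying axioms 1 and 2 is *$C$-consistent* if, for every $\tilde\theta$, its mass concentrates almost surely on the models with $K_j\le C\min_iK_i$. We use only the following consequence of $C$-consistency:

$$K_j>C\,K_i\ \text{ for all }j\ne i\quad\Longrightarrow\quad U_i(\tilde\theta)>U_j(\tilde\theta)\ \text{ for all }j\ne i . \tag{2}$$

### 2.3 A Logarithmic Factor Always Suffices

**Proposition 2.1** *For every norm cost and every family of $M$ models, there is a posterior satisfying axioms 1–3 with*
$$C=1+6\log M .$$

We prove this in two steps. The obstacle to choosing the affine functions is a weighted collection of required comparisons that cancel each other. The first step bounds what such a collection can demand.

Let $\theta_1,\dots,\theta_M$ be points, not necessarily distinct, of a finite-dimensional real normed space, and put $d_{ij}=\|\theta_i-\theta_j\|$. Consider a finite directed multigraph without loops on $\{1,\dots,M\}$. An edge $e$ has tail $e^-$, head $e^+$ and length $d_e=d_{e^-e^+}$.

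**Proposition 2.2** *Give each edge a weight $w_e>0$, a point $q_e$ and a radius $b_e\ge\|q_e-\theta_{e^-}\|$. Suppose that at every vertex $i$,*
$$\sum_{e^-=i}w_e=\sum_{e^+=i}w_e ,\qquad \sum_{e^-=i}w_eq_e=\sum_{e^+=i}w_eq_e . \tag{3}$$
*Then*
$$\sum_ew_eb_ed_e\le\frac{16}{3}\log M\,\sum_ew_eb_e^2 . \tag{4}$$

**Proof** See Appendix A.1.

The second step shows that there is no other obstacle.

**Proposition 2.3** *For every $c\ge\frac{16}3\log M$ there are affine functions $U_1,\dots,U_M$ such that, for all $i\ne j$, all points $q$ and all $b\ge\|q-\theta_i\|$,*
$$U_i(q)-U_j(q)\ge b\,(d_{ij}-c\,b) . \tag{5}$$

**Proof** See Appendix A.2.

Apply Proposition 2.3 with $c=6\log M$ in the affine hull of $\Theta$, which is a translate of $V$. If $K_j>(1+c)K_i$, the triangle inequality gives $d_{ij}>cK_i$. Choose $b$ with $K_i<b<d_{ij}/c$. Then (5) gives $U_i(\tilde\theta)>U_j(\tilde\theta)$, which proves Proposition 2.1. □

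After multiplying $h$ by a constant we have $\sum_xh(x,\theta)\le1$ for all $\theta$, and the missing mass can be placed on an outcome that never occurs. The posterior is therefore a standard Bayesian posterior in which each model has been replaced by a surrogate.

### 2.4 The Factor Cannot be Removed

**Proposition 2.4** *For every integer $k\ge2$ there is a family of at most $27^k$ models for which no posterior is $C$-consistent in total variation with $C<k$.*

**Proof** See Section 4.1.

For large $M$, the best factor that can be guaranteed with at most $M$ models thus lies between $\lfloor\log M/\log27\rfloor$ and $1+6\log M$. Without the product form, the factor 3 is available [6].

We can also fix the cost and let the family be arbitrarily large. The best factor is then known exactly.

**Proposition 2.5** *Fix a norm cost and $C\ge1$. Every finite family has a posterior satisfying axioms 1–3 with factor $C$ if and only if there is a kernel discrepancy $|\cdot|$ such that*
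$$|v|\le\|v\|\le C\,|v|\qquad\text{for all }v\in V . \tag{6}$$

**Proof** See Appendix A.3.

In particular, the only norm costs that always allow exact ordering are the kernel discrepancies. A related known fact is that, under regularity conditions, only kernel scores have a symmetric divergence [16]. Proposition 2.5 needs neither symmetry nor regularity of the scores.

For total variation, (6) forces $C\ge\sqrt m$, where $m=\lfloor|X|/2\rfloor$. Indeed, take $m$ vectors $v_l\in V$ of norm one with disjoint supports. Then $\|\sum_l\pm v_l\|=m$ for all signs, while the mean of $|\sum_l\pm v_l|^2$ over the signs is at most $m$. A bound independent of $|X|$ is therefore possible only because the scores are fitted to the family.

### 2.5 Discriminative Posteriors Benefit from Unlabeled Data

Now let $x=(y,z)$, and let the models be conditional distributions $p(y|z,\theta_i)$. We measure them by the conditional total variation

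$$K(\tilde\theta,\theta)=\sum_zp(z|\tilde\theta)\,\frac12\sum_y\big|p(y|z,\tilde\theta)-p(y|z,\theta)\big| . \tag{7}$$

The distances between the models now depend on the unknown marginal of $z$, so Proposition 2.1 does not apply directly.

**Proposition 2.6** *For the cost (7), every family of $M$ models has a posterior satisfying axioms 1–3 with $C=2M-1$. For every $M\ge2$ and $C<2M-1$, there is a family of $M$ models with binary $y$ for which no posterior is $C$-consistent.*

**Proof** See Appendix A.4 for the first claim and Section 4.2 for the second.

The situation changes if $h$ may be chosen after seeing unlabeled samples of $z$. The posterior is still multiplicative in the labeled data.

**Proposition 2.7** *Let $c=6\log M$ and $0<\eta,\delta<1$. From $N\ge\log(2M^3/\delta)/(2\eta^2)$ independent unlabeled samples one can compute scores with the following property for the cost (7). For every $\tilde\theta$, with probability at least $1-\delta$, all $i$ and $j$ satisfy*
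$$K_j>(1+c)K_i+(c+2)\eta\quad\Longrightarrow\quad U_i(\tilde\theta)>U_j(\tilde\theta) .$$

**Proof** See Section 3.3.

The improvement does not come from the additive term, since the lower bound of Proposition 2.6 survives a small enough additive tolerance. The order $\log M$ is again optimal, since Section 4.1 uses conditional models with a known marginal.

## 3 Practice

In this section the cost is total variation and $c=6\log M$, unless stated otherwise.

### 3.1 Computing the scores

We use the same information on the models as the minimum distance estimate [5]. For $k\ne l$ let $S_{kl}=\{x:p(x|\theta_k)>p(x|\theta_l)\}$. Let $\xi(x)$ be the vector of indicators of these $M(M-1)$ sets, and put $\xi_i=\mathrm E_{\theta_i}\xi$. Then

$$\|\xi_i-\xi_j\|_\infty=d_{ij},\qquad \|\mathrm E_{\tilde\theta}\xi-\xi_i\|_\infty\le K_i . \tag{8}$$

Apply Proposition 2.3 to the points $\xi_i$ in the maximum norm. This gives affine functions $\gamma_i+\langle a_i,q\rangle$, and we set
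$$u_i(x)=\gamma_i+\langle a_i,\xi(x)\rangle .$$
By (8), the proof of Proposition 2.1 applies to these scores unchanged.

Minimizing the left side of (5) over $q$ and then optimizing over $b$ shows that (5) is equivalent to

$$\gamma_i-\gamma_j+\langle a_i-a_j,\xi_i\rangle\ \ge\ \frac{\big(\|a_i-a_j\|_1+d_{ij}\big)^2}{4c}\qquad\text{for all }i\ne j . \tag{9}$$

This is a convex feasibility problem with $O(M^3)$ unknowns, solved once before the data arrive. It does not involve $|X|$, and it applies on any measurable space, with densities in place of probabilities.

For another metric (1) on a general space, with $\mathcal F$ consisting of bounded measurable functions, replace each indicator by a member of $\mathcal F$ that attains at least $\frac89d_{kl}$. Proposition 2.3 with the constant $\frac{16}3\log M=\frac89c$ then gives the same factor $1+6\log M$.

### 3.2 Convergence of the posterior

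Multiplying all scores by a positive constant preserves the axioms. Condition (9) suggests a particular constant, and we take

$$h(x,\theta_i)=\exp\big(2u_i(x)/c\big) . \tag{10}$$

**Proposition 3.1** *For every $\tilde\theta$, every model $i$, every $r>0$ and every sample size $n$,*
$$\mathrm E\,g\big(\{\theta_j:K_j\ge(1+2c)K_i+r\}\,\big|\,D\big)\le\frac1{p(\theta_i)}\exp\Big(-\frac{nr^2}{2c^2}\Big) . \tag{11}$$

**Proof** Put $s=\|\mathrm E_{\tilde\theta}\xi-\xi_i\|_\infty$. A model $j$ in the set in (11) satisfies $d_{ij}\ge2cs+r$. Let $\lambda=\|a_i-a_j\|_1$. The function $u_i-u_j$ takes values in an interval of length $\lambda$, and by (9) its mean is at least
$$\frac{(\lambda+d_{ij})^2}{4c}-\lambda s\ \ge\ \frac{\lambda^2+d_{ij}^2}{4c} .$$
Hoeffding's lemma gives
$$\log\mathrm E_{\tilde\theta}\exp\Big(-\frac2c(u_i-u_j)\Big)\le-\frac{\lambda^2+d_{ij}^2}{2c^2}+\frac{\lambda^2}{2c^2}\le-\frac{r^2}{2c^2} .$$
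Bound $g(\theta_j|D)$ by the odds $g(\theta_j|D)/g(\theta_i|D)$ and use independence. Its expectation is at most $e^{-nr^2/(2c^2)}p(\theta_j)/p(\theta_i)$. Summing over $j$ proves (11). □

Predictions are made with $\hat\theta=\sum_jg(\theta_j|D)\theta_j$. The cost is convex in its second argument, so integrating (11) over $r$ gives

$$\mathrm E\,K(\tilde\theta,\hat\theta)\le\min_i\Big\{(1+2c)K_i+\frac c{\sqrt n}\Big(\sqrt{2\log(1/p(\theta_i))}+2\Big)\Big\} . \tag{12}$$

### 3.3 Using unlabeled samples

For the cost (7), take $S_{kl}=\{(y,z):p(y|z,\theta_k)>p(y|z,\theta_l)\}$. Let $\xi_i$ be the mean of $\xi(y,z)$ when $z$ follows the true marginal and $y$ follows model $i$. Then (8) holds, where $d_{ij}$ is the conditional total variation between the two models under the true marginal. We still have $d_{ij}\ge K_j-K_i$.

Replace the true marginal by the empirical distribution of the $N$ unlabeled samples, and call the resulting points $\hat\xi_i$. They have fewer than $M^3$ coordinates in all, each an average of independent variables in $[0,1]$. By Hoeffding's inequality, $\max_i\|\hat\xi_i-\xi_i\|_\infty\le\eta$ with probability at least $1-\delta$. On this event,
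$$\hat d_{ij}:=\|\hat\xi_i-\hat\xi_j\|_\infty\ge K_j-K_i-2\eta,\qquad \hat s:=\|\mathrm E_{\tilde\theta}\xi-\hat\xi_i\|_\infty\le K_i+\eta .$$

Solve (9) with $\hat\xi_i$ and $\hat d_{ij}$. If $K_j>(1+c)K_i+(c+2)\eta$, then $\hat d_{ij}>c\hat s$, and (5) gives $U_i(\tilde\theta)>U_j(\tilde\theta)$. This proves Proposition 2.7. □

On the same event, the proof of Proposition 3.1 gives (11) with $(2c+2)\eta$ added to the threshold.

## 4 Examples

We now construct the two families that give the lower bounds. Both are binary classification models.

### 4.1 A family built from electrical currents

Electrical currents can be long in graphs without short cycles. We use the graphs of Margulis [17] to prove Proposition 2.4.

#### 4.1.1 The graph

By a classical theorem of Sanov, the integer matrices
$$A=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. Consider the Cayley graph of the group that they generate modulo $3^k$. It is connected, and it has $M\le|SL_2(\mathbb Z/3^k)|<27^k$ vertices.

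A reduced word of length less than $k$ has entries of absolute value at most $3^{k-1}$. Distinct such words therefore remain distinct modulo $3^k$. Hence the graph is simple and 4-regular, and any two vertices are joined by at most one simple path of length less than $k$. Conjugation by the matrix that swaps the coordinates exchanges $A$ and $B$, so the graph is edge-transitive.

#### 4.1.2 The models

Let $Z$ be the set of the $2M$ edges, oriented arbitrarily. Define $\nabla:\mathbb R^M\to\mathbb R^Z$ by $(\nabla f)(e)=f(e^-)-f(e^+)$. Let $L^+$ be the pseudoinverse of $\nabla^T\nabla$. Then $\Pi=\nabla L^+\nabla^T$ is the orthogonal projection onto the range of $\nabla$. Its trace is $M-1$, so edge-transitivity gives $\Pi_{zz}<1/2$ for all $z$.

For each vertex $i$ put $\phi_i=\nabla L^+\mathbf 1_i\in\mathbb R^Z$, where $\mathbf 1_i$ is a coordinate vector. For fixed $z$, the function $i\mapsto\phi_i(z)$ is the potential of a unit current between the ends of $z$. It has zero sum, and by the maximum principle its values lie in an interval of length $\Pi_{zz}$. Hence
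$$|\phi_i(z)|<\tfrac12,\qquad|\phi_i(z)-\phi_j(z)|<\tfrac12 .$$

The vector $\phi_i-\phi_j$ is the unit electrical current from $i$ to $j$. Current flows towards lower potential, so it is a mixture of simple paths from $i$ to $j$, and its $\ell_1$ norm is their mean length. At most one of these paths is shorter than $k$, and that path has weight below $1/2$. Therefore

$$\|\phi_i-\phi_j\|_1\ge\frac{k+1}2\qquad\text{for all }i\ne j . \tag{13}$$

For $\phi\in[-1,1]^Z$, let $\theta[\phi]$ be the distribution in which $z$ is uniform on $Z$ and $y\in\{-1,1\}$ has conditional mean $\phi(z)$. The total variation between $\theta[\phi]$ and $\theta[\phi']$, joint or conditional, is $\|\phi-\phi'\|_1/(2|Z|)$. The models are $\theta_i=\theta[\phi_i]$.

#### 4.1.3 No posterior has factor below k

Suppose that a posterior is $C$-consistent with $C<k$, and write $U_i(\theta[\phi])=\gamma_i+\langle f_i,\phi\rangle$. Take an edge $e$ from $i$ to $j$. By (13), the point $\phi_i-\frac12\mathbf 1_e$ is at least $k$ times as far from every other model as from model $i$. So (2) gives $U_i>U_j$ at this point. In the same way, $U_j>U_i$ at $\phi_j+\frac12\mathbf 1_e$. Subtracting, and using $\phi_i-\phi_j=\Pi\mathbf 1_e$, we get

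$$\langle f_i-f_j,\ \Pi\mathbf 1_e-\mathbf 1_e\rangle>0 . \tag{14}$$

Define the matrix $F_{ez}=f_{e^-}(z)-f_{e^+}(z)$. Summing (14) over the edges gives $\operatorname{tr}(\Pi F)>\operatorname{tr}F$. But every column of $F$ lies in the range of $\nabla$, so $\Pi F=F$. This contradiction proves Proposition 2.4. □

### 4.2 A family built from rankings

We prove the second claim of Proposition 2.6. Choose $C'$ with $C<C'<2M-1$. Then choose $0<\kappa<1/2$ so small that

$$\frac{C'-2\kappa}{1+2\kappa}>C,\qquad\frac{2(M-1)(1-2\kappa)}{C'-1}>1 . \tag{15}$$

Put $\tau=\kappa/M$ and $\varepsilon=2\tau/(C'-1)$.

#### 4.2.1 The models

Let $Z=Z_1\cup Z_2$ consist of two disjoint copies of the set of permutations of $\{1,\dots,M\}$. Let $y\in\{0,1\}$, and define
$$a_i(z)=p(1|z,\theta_i)=\tfrac12+\tau z(i) .$$
Suppose that a posterior is $C$-consistent. Put $s_i(z)=u_i(1,z)-u_i(0,z)$. Let $\Delta_{ij}^z(t)$ be the mean of $u_i-u_j$ when the covariate is $z$ and the label 1 has probability $t$. This is an affine function of $t$ with slope $s_i(z)-s_j(z)$.

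First let the truth have the single covariate value $z$, with labels from one of the models. Then (2) gives
$$\Delta^z_{ij}(a_i(z))>0>\Delta^z_{ij}(a_j(z)) .$$
Hence $s_i(z)$ increases strictly with $z(i)$, and $\Delta^z_{ij}$ has its zero within $\kappa$ of $1/2$.

#### 4.2.2 No posterior has factor below 2M − 1

Define
$$\lambda=\min_{r\in\{1,2\}}\ \min_{i\ne j}\ \max_{z\in Z_r}|s_i(z)-s_j(z)|>0 ,$$
and let the minimum be attained at $r,i_0,j_0$. Fix $z\in Z_r$ that ranks $i_0$ first and $j_0$ last.

Let $i$ and $j$ be adjacent in the ranking $z$. The other copy contains a $z'$ with $|s_i(z')-s_j(z')|\ge\lambda$. By the location of the zero of $\Delta^{z'}_{ij}$, there is a label $y'$ with
$$(u_i-u_j)(y',z')\le-\lambda(\tfrac12-\kappa) .$$

Let the truth be a mixture of two parts, with weights in the ratio $1:\varepsilon$. The first part has covariate $z$ and labels from model $i$. The second is the single point $(y',z')$. For every $l\ne i$,
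$$(1+\varepsilon)K_i\le\varepsilon(\tfrac12+\kappa),\qquad(1+\varepsilon)K_l\ge\tau+\varepsilon(\tfrac12-\kappa) .$$
By (15), $K_l>CK_i$. So (2) gives $\Delta^z_{ij}(a_i(z))>\varepsilon\lambda(\frac12-\kappa)$. Exchanging $i$ and $j$ and adding the two inequalities, we obtain
$$\tau\,|s_i(z)-s_j(z)|>\varepsilon\lambda(1-2\kappa) .$$

The slopes are ordered by $z$, so summing over the $M-1$ adjacent pairs gives
$$\lambda\ge|s_{j_0}(z)-s_{i_0}(z)|>\frac{2(M-1)(1-2\kappa)}{C'-1}\,\lambda>\lambda ,$$
a contradiction. □

The argument uses finitely many true distributions, each with strict inequalities $K_l>CK_i$. It therefore also applies when a small enough additive error is allowed.

## 5 Discussion

The axiomatic approach of [1] extends from Kullback-Leibler costs to all integral probability metrics once the ordering may be approximate. The product form then costs a factor of order $\log M$ in the worst case. In the discriminative problem, unlabeled samples reveal how the models lie relative to each other, and this is what the construction of the scores needs.

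The results concern finite families. A continuous family can be replaced by an $\varepsilon$-net, which adds at most $\varepsilon$ to the best attainable cost. For a bounded Lipschitz family with $m$ parameters the factor is then $O(m\log(1/\varepsilon))$, but the program (9) grows exponentially with $m$.

Three questions remain open. The leading constant in front of $\log M$ is not determined. The models of Section 4.1 are close to each other, and a smaller factor may be possible when all distances are bounded away from zero. Finally, the Hellinger distance is not a norm cost, and our results do not determine its best factor.

## A Appendix: Proofs

### A.1 Comparisons that cancel satisfy a logarithmic inequality

**Proof of Proposition 2.2** By continuity we may assume that all $b_e>0$. Condition (3) holds in each connected component, so we may also assume that the graph is connected and has at least one edge. By the first part of (3) it is then strongly connected.

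For a function $f$ on the vertices, write $\nabla_ef=f(e^-)-f(e^+)$. Condition (3) says that for every real $f$,

$$\sum_ew_e\nabla_ef=0,\qquad\sum_ew_e(\nabla_ef)\,q_e=0 . \tag{16}$$

Scale the weights so that $\sum_ew_eb_e^2=1$, and define
$$\pi_i=\frac12\sum_{e\,:\,i\in\{e^-,e^+\}}w_eb_e^2,\qquad G(f)=\sum_ew_eb_e|\nabla_ef| .$$
Then $\pi$ is a positive probability vector.

Consider the continuous-time Markov chain that jumps along $e$ at rate $w_e/\pi_{e^-}$. It is irreducible, and $\pi$ is stationary by (3). With $P_t$ its transition matrix, put
$$\alpha_t^v(i)=\frac{P_t(i,v)}{\pi_v},\qquad\beta_t^v(i)=\frac{P_t(v,i)}{\pi_i} .$$
As functions of $i$, both are probability densities with respect to $\pi$. They equal $\mathbf 1_v/\pi_v$ at $t=0$, are positive for $t>0$, and tend to 1 as $t\to\infty$. The backward and forward equations, together with (3), give

$$\pi_i\,\dot\alpha(i)=\sum_{e^-=i}w_e\big(\alpha(e^+)-\alpha(i)\big),\qquad\pi_i\,\dot\beta(i)=\sum_{e^+=i}w_e\big(\beta(e^-)-\beta(i)\big) . \tag{17}$$

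*Entropy bounds the gradients.* Fix $v$ and write $\alpha=\alpha^v_t$. The function $H(t)=\sum_i\pi_i\alpha(i)\log\alpha(i)$ starts at $\log(1/\pi_v)$ and tends to zero. Let $\psi(s,r)=s\log(s/r)-s+r$. By (17), and then by (16) with $f=\alpha\log\alpha-\alpha$,
$$-H'(t)=\sum_ew_e(\nabla_e\alpha)\log\alpha(e^-)=\sum_ew_e\,\psi\big(\alpha(e^+),\alpha(e^-)\big) .$$

We use the pointwise inequality behind Pinsker's inequality,
$$(s-r)^2\le\tfrac23(s+2r)\,\psi(s,r)\le\tfrac43(s+r)\,\psi(s,r) .$$
To check its first part, take $r=1$ by homogeneity. The right side minus the left side vanishes at $s=1$ together with its derivative, and its second derivative is $\frac43(\log s+1/s-1)\ge0$.

The Cauchy-Schwarz inequality and the definition of $\pi$ now give
$$G(\alpha)^2\le-H'(t)\cdot\frac43\sum_ew_eb_e^2\big(\alpha(e^-)+\alpha(e^+)\big)=-\frac83H'(t) .$$
The same argument applies to $\beta$ with all edges reversed. Hence

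$$\int_0^\infty G(\alpha_t^v)^2\,dt\le\frac83\log\frac1{\pi_v},\qquad\int_0^\infty G(\beta_t^v)^2\,dt\le\frac83\log\frac1{\pi_v} . \tag{18}$$

*The averaged models move slowly.* Define $m_t(v)=\sum_i\pi_i\alpha_t^v(i)\,\theta_i$. Then $m_0(v)=\theta_v$, and the limit of $m_t(v)$ as $t\to\infty$ does not depend on $v$. By (17) and the second identity in (16),
$$\dot m_t(v)=-\sum_ew_e(\nabla_e\alpha_t^v)\,\theta_{e^-}=\sum_ew_e(\nabla_e\alpha_t^v)\,(q_e-\theta_{e^-}) .$$
Therefore

$$\|\dot m_t(v)\|\le G(\alpha_t^v) . \tag{19}$$

*Recovering the edge lengths.* The Chapman-Kolmogorov equation gives $m_{s+t}(i)=\sum_v\pi_v\beta_t^v(i)\,m_s(v)$. Differentiating in $s$ at $s=t$, we get
$$\dot m_{2t}(i)=\sum_v\pi_v\beta_t^v(i)\,\dot m_t(v) .$$
Integrating over time and taking the difference along an edge,
$$\theta_{e^-}-\theta_{e^+}=-2\int_0^\infty\sum_v\pi_v(\nabla_e\beta_t^v)\,\dot m_t(v)\,dt .$$
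Take norms, multiply by $w_eb_e$, and sum over $e$. By (19), the Cauchy-Schwarz inequality and (18),
$$\sum_ew_eb_ed_e\le2\sum_v\pi_v\int_0^\infty G(\beta_t^v)\,G(\alpha_t^v)\,dt\le\frac{16}3\sum_v\pi_v\log\frac1{\pi_v}\le\frac{16}3\log M .$$
This is (4). □

### A.2 The scores exist by duality

**Proof of Proposition 2.3** Let $W$ be the product of $\mathbb R$ and the normed space. Let $W_0\subset W^M$ be the subspace of $M$-tuples with zero sum.

Call $t=(i,j,q,b)$ a *comparison* if $i\ne j$ and $b\ge\|q-\theta_i\|$. Let $v_t\in W_0$ have $(1,q)$ in position $i$, $-(1,q)$ in position $j$, and zeros elsewhere. Let $r_t=b(d_{ij}-cb)$.

The vectors $v_t$ span $W_0$. Moreover, $-v_t$ is also such a vector, as we see by exchanging $i$ and $j$ and enlarging $b$. Every $v\in W_0$ is therefore a finite nonnegative combination of them. Define
$$\Gamma(v)=\sup\Big\{\sum_tw_tr_t\ :\ \sum_tw_tv_t=v\Big\}>-\infty ,$$
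where the supremum is over all such combinations.

A combination that represents zero is exactly a multigraph satisfying (3). Proposition 2.2 shows that its value is at most zero. The empty combination has value zero, so $\Gamma(0)=0$.

The function $\Gamma$ is positively homogeneous and superadditive. In particular $\Gamma(v)\le-\Gamma(-v)<\infty$. Thus $-\Gamma$ is a finite sublinear functional, and the Hahn-Banach theorem gives a linear functional $\Lambda\ge\Gamma$ on $W_0$.

Extend $\Lambda$ linearly to $W^M$, and write it as a sum of linear functionals $\Lambda_i$ of the $M$ components. Put $U_i(q)=\Lambda_i(1,q)$. For every comparison $t$,
$$U_i(q)-U_j(q)=\Lambda(v_t)\ge\Gamma(v_t)\ge r_t ,$$
which is (5). □

### A.3 A factor valid for all families forces a kernel

**Proof of Proposition 2.5** Place the origin at the uniform distribution, so that $\Theta\subset V$.

Suppose that (6) holds. The functions $U_i(q)=|q|^2-|q-\theta_i|^2$ are affine. If $K_j>CK_i$, then $|\tilde\theta-\theta_j|>|\tilde\theta-\theta_i|$, so axiom 3 holds.

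For the converse we pass to a limiting convex function and read the kernel from its Hessian. Convex functions with a similar roundness property are studied in [18]. We use two standard facts [19, Theorems 10.9 and 25.5]. A uniformly bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence, and a finite convex function on such a set is differentiable almost everywhere.

Write $B_r$ for the closed ball of radius $r$ in the given norm, and scale the norm so that $B_2\subset\Theta$. Let $\overline\Theta_n$ be a finite $1/n$-net of $B_2$ that contains $0$. Let $U^n_a$, $a\in\overline\Theta_n$, be expected scores satisfying axiom 3. Subtracting a common function, we may assume that $U_0^n=0$.

The function $\Phi_n=\max_aU_a^n$ is convex and nonnegative. Axiom 3 at $\tilde\theta=a$ shows that $\Phi_n(a)=U_a^n(a)$ on the net. This value is zero at $a=0$ and positive otherwise. For large $n$ we can therefore scale the scores so that $\max_{B_1}\Phi_n=1$.

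*The limit is not affine.* Let $s=1/(2C+4)$. For a net point $a\ne0$, the point $(1-2s)a$ is more than $C$ times as far from $0$ as from $a$. Hence $U_a^n((1-2s)a)>0$. Since $U_a^n$ is affine,
$$\Phi_n(a)=U_a^n(a)\le2U_a^n((1-s)a)\le2\Phi_n((1-s)a) .$$
Thus $\Phi_n\le2$ at the net points in $B_{1/(1-s)}$. For large $n$ their convex hull contains $B_{1+s}$, so $0\le\Phi_n\le2$ there.

Along a subsequence, $\Phi_n$ converges locally uniformly in the interior of $B_{1+s}$ to a convex function $\Phi$. We have $\Phi\ge0$, $\Phi(0)=0$ and $\max_{B_1}\Phi=1$. So $\Phi$ is not affine on $B_1$.

*The limit inherits the ordering.* At a point $a$ where $\Phi$ is differentiable, let $T_a$ be its tangent affine function. Take net points $a_n\to a$. The function $U^n_{a_n}$ supports $\Phi_n$ at $a_n$. Its slope is bounded, and every limit point of the sequence supports $\Phi$ at $a$. Hence $U^n_{a_n}\to T_a$. Axiom 3 then gives

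$$\|q-a'\|>C\,\|q-a\|\quad\Longrightarrow\quad T_a(q)\ge T_{a'}(q) \tag{20}$$

for all $q\in B_2$ and all points of differentiability $a,a'$.

*Smoothing gives the kernel.* Let $\overline\Phi(a)$ be the average of $\Phi(a+z)$ over a smooth probability density of $z$ supported in $B_\rho$, where $\rho<s$. For small enough $\rho$, the smooth convex function $\overline\Phi$ is not affine on $B_1$. Its tangent $\overline T_a(q)$ is the average of $T_{a+z}(q+z)$. The premise of (20) is invariant under translation, so $\overline T$ satisfies (20) for all $a,a',q$ in the interior of $B_1$.

Choose an interior point $q$ where the Hessian quadratic form $Q$ of $\overline\Phi$ is nonzero. As $t\to0$,
$$\overline\Phi(q)-\overline T_{q+tv}(q)=\tfrac12t^2Q(v)+o(t^2) .$$
By (20), $\|v'\|>C\|v\|$ therefore implies $Q(v')\ge Q(v)$. Scale $Q$ so that its maximum on $B_1$ is one. Then
$$\|v\|^2/C^2\le Q(v)\le\|v\|^2\qquad\text{for all }v\in V ,$$
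and $|v|=\sqrt{Q(v)}$ satisfies (6). □

### A.4 The factor 2M − 1 needs no unlabeled data

**Proof of the first claim of Proposition 2.6** Fix $(y,z)$ and write $a_i=p(y|z,\theta_i)$. Let $T$ be the set of midpoints between consecutive distinct values among $a_1,\dots,a_M$, so that $|T|\le M-1$. Define the affine functions
$$\ell_i^{y,z}(t)=\sum_{m\in T,\ m<a_i}(t-m) .$$

Suppose that $a_i\ne a_j$. The difference $\ell^{y,z}_i(t)-\ell^{y,z}_j(t)$ has one term for each $m\in T$ between $a_i$ and $a_j$, and this term is at least $|a_i-m|-|t-a_i|$. Among these midpoints, the one nearest to $a_j$ is at distance at least $|a_i-a_j|/2$ from $a_i$. Hence

$$\ell_i^{y,z}(t)-\ell_j^{y,z}(t)\ge\tfrac12|a_i-a_j|-(M-1)\,|t-a_i| . \tag{21}$$

This also holds when $a_i=a_j$.

Define the scores $u_i(y',z)=\sum_y\ell_i^{y,z}(\mathbf 1\{y'=y\})$. Since each $\ell_i^{y,z}$ is affine,
$$U_i(\tilde\theta)=\sum_zp(z|\tilde\theta)\sum_y\ell_i^{y,z}\big(p(y|z,\tilde\theta)\big) .$$
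Let $d_{ij}\ge K_j-K_i$ be the conditional total variation between models $i$ and $j$ under the true marginal. Summing (21) over $y$ and averaging over $z$ gives
$$U_i(\tilde\theta)-U_j(\tilde\theta)\ge d_{ij}-2(M-1)K_i\ge K_j-(2M-1)K_i .$$
This is axiom 3 with $C=2M-1$. □
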